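# A short convergence proof for a smoothed lower order penalty method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Lian's convergence theorem for a smoothed lower order penalty method in inequality constrained optimization. The theorem says that, for a coercive objective, bounded penalty values and an order $v\in(\frac12,1)$, the iterates are bounded and their limit points are feasible Fritz John points. Our proof tests the gradient of the penalty function against one fixed vector and constructs no sequence of multipliers. It also covers $v=\frac12$, data of class $C^1$, and iterates at which the penalty gradients merely tend to zero. An example shows that the statement fails for each $v\in(0,\frac12)$.

**Keywords** inequality constraints, lower order penalty function, smoothing, Fritz John condition, common descent direction

**2010 Mathematics Subject Classification** 90C30

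## 0 Introduction

This note concerns the nonlinear program

$$[P]\qquad \min_{x\in R^n} f(x)\quad\text{s.t.}\quad g_i(x)\leqslant 0,\quad i\in I=\{1,\dots,m\},$$

with $f$ and all $g_i$ of class $C^1$. Write $G_0$ for the feasible set, $I^0(x)=\{i\in I\mid g_i(x)=0\}$ and $u^+=\max\{0,u\}$. A point $x^*\in G_0$ is a *Fritz John point* if there are $\lambda\geqslant0$ and $u_i\geqslant 0$ with

$$\lambda\nabla f(x^*)+\sum_{i\in I^0(x^*)}u_i\nabla g_i(x^*)=0,\qquad \lambda+\sum_{i\in I^0(x^*)}u_i=1. \tag{0.1}$$

Raising each constraint violation in Zangwill's $l_1$ penalty function [1] to a power $v\in(0,1)$ gives the lower order penalty function

$$\varphi_{q,v}(x)=f(x)+q\sum_{i\in I}\big(g_i^+(x)\big)^v,\qquad q>0. \tag{0.2}$$

Wu, Bai, Yang and Zhang [2] proved its local exactness under a second order sufficient condition. Smooth approximations for $v=\frac12$ appear in [2] and in Meng, Dang and Yang [3]. Lian [4] constructed one for every $v\in(0,1)$ and based an algorithm on it. For coercive $f$, bounded penalty values and $v\in(\frac12,1)$, Theorem 2.1 of [4] shows that the iterates are bounded and accumulate only at Fritz John points.

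Later work on smoothing (0.2) includes [5, 6], and Dolgopolik [7] treats smoothed penalty functions in general. For smoothings of the usual exact penalty function, Liu, Wang and Zhao [8] obtain KKT limit points from stationary iterates under a constraint qualification. No such qualification is assumed in [4] or here.

Our purpose is to simplify the proof of Lian's theorem. The proof in [4], the only earlier one known to us, uses the normalization technique familiar from McShane [9]. It splits the constraints into three classes that vary with the iteration, defines multipliers on each class, rescales them and checks their signs. It then passes to a limit of the multipliers, which requires a second subsequence, and verifies complementarity. We replace all these steps by one inner product with a vector that depends only on the limit point. The penalty terms in this product are nonnegative, so they can be discarded however large they are.

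The ingredients are classical. The link between (0.1) and common descent directions is Gordan's theorem of the alternative (see [10]). It underlies the convergence theory of feasible direction methods, from Topkis and Veinott [11] to the recent paper [12]. The shortest vector in a convex hull of gradients is a standard source of such directions, used for example by Désidéri [13]. Testing a stationarity equation against a fixed direction is also the usual way to bound multipliers under the Mangasarian–Fromovitz condition (cf. [14]). Our contribution is the resulting proof of Lian's theorem and the exact range of orders for which it holds. No result from these papers is assumed below.

Section 1 derives the properties of the smoothing function that we need, including the error estimate of [4]. Section 2 recalls the algorithm and proves the convergence theorem. Section 3 gives the counterexample for $v<\frac12$.

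## 1 The smoothed penalty function

For $\varepsilon>0$ and $v\in(0,1)$, the smoothing function of [4] is

$$p_{\varepsilon,v}(u)=\begin{cases}0, & u\leqslant 0,\\[2pt] \dfrac{2v-1}{(v+2)\varepsilon^2}\,u^{v+2}, & 0<u<\varepsilon,\\[8pt] u^v+\varepsilon u^{v-1}-\dfrac{5}{v+2}\,\varepsilon^v, & u\geqslant\varepsilon,\end{cases} \tag{1.1}$$

and the smoothed penalty function is

$$\varphi_{q,\varepsilon,v}(x)=f(x)+q\sum_{i\in I}p_{\varepsilon,v}(g_i(x)). \tag{1.2}$$

The branches of (1.1) meet at $u=0$ with value and slope $0$, and at $u=\varepsilon$ with value $\frac{2v-1}{v+2}\varepsilon^v$ and slope $(2v-1)\varepsilon^{v-1}$. Hence $p_{\varepsilon,v}$ is of class $C^1$, with

$$p'_{\varepsilon,v}(u)=\begin{cases}0, & u\leqslant0,\\ (2v-1)\,\varepsilon^{-2}u^{v+1}, & 0<u<\varepsilon,\\ u^{v-2}\big(vu-(1-v)\varepsilon\big), & u\geqslant\varepsilon.\end{cases} \tag{1.3}$$

When $v\geqslant\frac12$, each line of (1.3) is nonnegative. Since $p_{\varepsilon,v}$ vanishes on $(-\infty,0]$, it follows that

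$$p'_{\varepsilon,v}\geqslant0\quad\text{and}\quad p_{\varepsilon,v}\geqslant 0\qquad\text{for } v\in[\tfrac12,1). \tag{1.4}$$

The next result contains Theorem 1.1 of [4]. Its proof needs no differentiation.

**Theorem 1.1** *Let $v\in(0,1)$ and $\varepsilon>0$. For all $u\in R$,*

$$0\leqslant (u^+)^v-p_{\varepsilon,v}(u)\leqslant\frac{5}{v+2}\,\varepsilon^v. \tag{1.5}$$

*Consequently $0\leqslant\varphi_{q,v}-\varphi_{q,\varepsilon,v}\leqslant\frac5{v+2}mq\varepsilon^v$ on $R^n$ for every $q>0$.*

**Proof** The difference in (1.5) is zero for $u\leqslant0$. For $u=\varepsilon t>0$ it equals $\varepsilon^v$ times

$$t^v\Big(1-\frac{2v-1}{v+2}\,t^2\Big)\quad\text{if }t<1,\qquad\qquad \frac5{v+2}-t^{v-1}\quad\text{if }t\geqslant1.$$

The first expression lies in $[0,\frac32]$ because $\big|\frac{2v-1}{v+2}\big|<\frac12$. In the second, $0<t^{v-1}\leqslant1$. As $\frac5{v+2}>\frac32$, both lie in $[0,\frac5{v+2}]$. Summing over the constraints gives the last assertion. $\square$

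## 2 Convergence of the smoothing method

Fix $v$, and abbreviate $p_k=p_{\varepsilon_k,v}$ and $\varphi_k=\varphi_{q_k,\varepsilon_k,v}$.

**Algorithm 2.1** (Lian [4])

**Step 1** Select a starting point, a tolerance $\delta>0$, and numbers $q_0>0$, $\varepsilon_0>0$, $N>1$ and $\eta\in(0,1)$. Put $k=0$.

**Step 2** From the current starting point, compute a local or global minimizer $x_k$ of $\varphi_k$ on $R^n$.

**Step 3** Stop if $g_i(x_k)\leqslant\delta$ for all $i\in I$. Otherwise put $q_{k+1}=Nq_k$ and $\varepsilon_{k+1}=\eta\varepsilon_k$, make $x_k$ the starting point, increase $k$ by one and return to Step 2.

**Remark 2.1** Statements about limit points refer to the infinite sequence obtained by ignoring the stopping test. This sequence satisfies $q_k\to+\infty$, $\varepsilon_k\to0$ and $\nabla\varphi_k(x_k)=0$, so the following theorem contains Theorem 2.1 of [4]. The normalization in (0.1), which excludes zero multipliers, appears in the proof in [4] but not in the statement there. We make it part of the conclusion.

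**Theorem 2.1** *Let $v\in[\frac12,1)$, and let $f$ be coercive, that is, $f(x)\to+\infty$ as $\|x\|\to\infty$. Let $q_k\to+\infty$ and $\varepsilon_k\to0$ be positive sequences. Suppose that, for some constant $L$, the points $x_k\in R^n$ satisfy*

$$\varphi_k(x_k)\leqslant L\ \text{ for all }k,\qquad \nabla\varphi_k(x_k)\to0. \tag{2.1}$$

*Then $\{x_k\}$ is bounded, and each of its limit points is feasible for $[P]$ and satisfies (0.1).*

**Proof** Being continuous and coercive, $f$ has a minimum value $f_{\min}$ on $R^n$. Since $p_k\geqslant0$, we have $f(x_k)\leqslant L$, so $\{x_k\}$ is bounded. For the same reason, $q_kp_k(g_i(x_k))\leqslant L-f_{\min}$ for each $i\in I$. By (1.5),

$$\big(g_i^+(x_k)\big)^v\leqslant\frac{L-f_{\min}}{q_k}+2\varepsilon_k^v\longrightarrow0, \tag{2.2}$$

so every limit point is feasible.

Now let $x_k\to x^*$ along a subsequence. Let $C$ be the convex hull of $\nabla f(x^*)$ and the vectors $\nabla g_i(x^*)$, $i\in I^0(x^*)$. Condition (0.1) says exactly that $0\in C$. Suppose that $0\notin C$, and let $d$ be a point of least Euclidean norm in the compact set $C$. For $a\in C$, the function $t\mapsto\|d+t(a-d)\|^2$ on $[0,1]$ is least at $t=0$, so its derivative there is nonnegative. Thus

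$$a^{\mathrm T}d\geqslant\|d\|^2>0\qquad\text{for all }a\in C. \tag{2.3}$$

Consider the identity

$$\nabla\varphi_k(x_k)^{\mathrm T}d=\nabla f(x_k)^{\mathrm T}d+q_k\sum_{i\in I}p_k'(g_i(x_k))\,\nabla g_i(x_k)^{\mathrm T}d .$$

For large $k$ in the subsequence, every term of the sum is nonnegative. Indeed, if $g_i(x^*)=0$, then $\nabla g_i(x_k)^{\mathrm T}d>0$ by (2.3) and continuity, while $p_k'\geqslant0$. If $g_i(x^*)<0$, then $g_i(x_k)<0$ and the term is zero. Discarding the sum and passing to the limit gives $0\geqslant\nabla f(x^*)^{\mathrm T}d$, contrary to (2.3). $\square$

**Remark 2.2** Once $x^*$ is known to be feasible, the proof uses only that $q_kp_k'$ is nonnegative and vanishes on $(-\infty,0)$. The sizes of $q_k$ and $\varepsilon_k$ play no further part, nor does the distinction between the two nonzero branches of (1.1).

**Remark 2.3** Under the hypotheses of the theorem, (2.2) bounds the constraint violation explicitly and shows that the test in Step 3 is met after finitely many iterations.

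## 3 An example for orders below one half

For $v<\frac12$ the sign property (1.4) fails. We show that Theorem 2.1 then fails too, even for a convex problem whose subproblems in Algorithm 2.1 are solved globally.

**Example 3.1** Fix $v\in(0,\frac12)$ and consider

$$\min_{x\in R}\ f(x)=x^2\quad\text{s.t.}\quad g_1(x)=x-1\leqslant0 .$$

Put $\psi=p_{1,v}$ and $\tau=(1-v)/v>1$. By (1.1), $p_{\varepsilon,v}(u)=\varepsilon^v\psi(u/\varepsilon)$. By (1.3), $\psi$ decreases strictly on $[0,\tau]$ and increases on $[\tau,\infty)$. Its minimum on $R$ is therefore $\psi(\tau)=-b$ for some $b>0$.

Choose any $\eta\in(0,1)$, and run Algorithm 2.1 with

$$\varepsilon_0=\frac1\tau,\qquad q_0=\frac{5}{b\,\varepsilon_0^{\,v}},\qquad N=\eta^{-v}.$$

Then $q_k\varepsilon_k^v=5/b$ for all $k$, and

$$\varphi_k(x)=x^2+\frac5b\,\psi\Big(\frac{x-1}{\varepsilon_k}\Big)\geqslant x^2-5,$$

with equality at $z_k=1+\tau\varepsilon_k=1+\eta^k\leqslant2$. So $\varphi_k$ has a global minimizer, and every global minimizer $x_k$ satisfies

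$$x_k^2-5\leqslant\varphi_k(x_k)\leqslant z_k^2-5\leqslant-1 .$$

Hence the values $\varphi_k(x_k)$ are bounded, (2.1) holds, and $x_k\leqslant z_k$. Also $x_k>1$, because $\varphi_k(x)=x^2\geqslant0$ for $x\leqslant1$. Therefore $x_k\to1$.

At $x^*=1$, condition (0.1) requires $2\lambda+u_1=0$ and $\lambda+u_1=1$, which is impossible for nonnegative $\lambda$ and $u_1$. Among the orders $v\in(0,1)$, the statement of Theorem 2.1 thus holds precisely for $v\in[\frac12,1)$.
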